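# The Cost of Choosing Both Parameters of an Orthogonal Series Density Estimate from the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be a sample from a density $f\le B$ on $[0,1]$, where $B>1$. Wahba's estimate of $f$ multiplies the empirical Fourier coefficients by $1/(1+\lambda(2\pi\nu)^{2m})$, with $\lambda$ and $m$ chosen to minimize an estimate of the risk. We average two slightly modified estimates of this form, found by two minimizations based on her criterion. The integrated mean square error of the average exceeds that of the best fixed $(\lambda,m)$, $m\ge1/2$, by at most $C(B)/n$. This order is optimal.

We also compare with the pair that minimizes the actual integrated square error subject to $m\le M$. The minimax expected excess is of order $1/n$ for fixed $M$. It equals
$$\Big(\frac{2B}{3}+o(1)\Big)\frac{\log\min(M,\log n)}{n}$$
as $\min(M,\log n)\to\infty$. The same estimate attains these bounds without knowing $B$ or $M$. For $M=\infty$, every rule that selects a single pair has worst-case excess at least of order $n^{-1/2}$. The upper bounds extend to uniformly bounded orthonormal systems whose variances under $f$ are bounded below.

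## 1. Introduction and summary of results.

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$, where $n=2N$. Put $\phi_\nu(t)=e^{2\pi i\nu t}$, $f_\nu=\int f\bar\phi_\nu$ and $\hat f_\nu=n^{-1}\sum_j\bar\phi_\nu(X_j)$. A *filter* $w\in[0,1]^N$ defines an estimate and its integrated square error,
$$f_{n,w}=1+\sum_{0<|\nu|\le N}w_{|\nu|}\hat f_\nu\phi_\nu,\qquad T(w)=\int(f_{n,w}-f)^2 .$$
Wahba [18] studied the family $\mathcal W$ of filters
$$w_\nu=\frac1{1+\lambda(2\pi\nu)^{2m}},\qquad \lambda>0,\quad m\ge\tfrac12 .$$
(Her range $\lambda\ge0$, $m>1/2$ gives the same infima below.) Her main theorem says that
$$\hat T(w)=\frac2{n-1}\sum_{\nu=1}^N\Big\{(1-w_\nu)^2(n|\hat f_\nu|^2-1)+w_\nu^2(1-|\hat f_\nu|^2)\Big\}$$
is unbiased for $ET(w)$, apart from a truncation term that is small for smooth $f$. She proposed minimizing $\hat T$ in $\lambda$ and $m$. Unbiasedness does not say how much is lost by choosing the parameters from the data. We determine the least possible loss and give an estimate that attains it.

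Hall [11] proved first order optimality of cross-validation for cosine and Hermite series estimates, including the two parameter form. Oracle inequalities for related classes of density estimates, some of them larger than $\mathcal W$, are due to Dalelane [7], Rigollet and Tsybakov [16], and Lerasle, Magalhães and Reynaud-Bouret [15]. These inequalities multiply the oracle error $T^*$ by a factor greater than one. When that factor is optimized in [7] or [15], the remainder is $(T^*/n)^{1/2}$ up to logarithms. Hall and Marron [12] found an excess of order $1/n$ in probability, for a single bandwidth, a fixed kernel and a fixed smooth density.

More is known for Gaussian regression with noise variance $s^2$. Improving on Kneip [14] and on Chernousova, Golubev and Krymova [5], Bellec and Yang [3] came within $Cs^2$ of the least expected error in an *ordered* family of smoothers. For a union of $q$ such families their bound is $Cs^2(1+\log q)$. Filters with different $m$ cross, so $\mathcal W$ is a continuum of ordered families and is not covered even in that model.

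Our estimate is as follows. For $w\in\mathcal W$ let $k(w)$ be the largest $k\in\{0,\dots,N\}$ with $\sum_{\nu\le k}(1-w_\nu)\le1$. Let $w^\flat$ be $w$ with its first $k(w)$ entries raised to $1$, and put $\mathcal G=\{w^\flat:w\in\mathcal W\}$.

1. Choose $g_1\in\mathcal G$ to minimize $\hat T(g)$.
2. Choose $g_2\in\mathcal G$ to minimize $\hat T(g)-\frac14\int(f_{n,g}-f_{n,g_1})^2$.
3. Put $\tilde f=\frac12(f_{n,g_1}+f_{n,g_2})$.

Any measurable choices within $1/n$ of the two infima are allowed. Combining two candidates in this way goes back to Audibert's star algorithm [1]. Steps 1–3 are a variant of the greedy $Q$-aggregation of Dai, Rigollet and Zhang [6]. See also [13] for midpoints, and [2] for $Q$-aggregation with unbiased risk estimates.

For $1\le M\le\infty$ let $\mathcal W_M$ be the part of $\mathcal W$ with $m\le M$, and put
$$T^*_M=\inf_{w\in\mathcal W_M}T(w),\qquad \Lambda=3+\min(M,\log n).$$
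Thus $T^*_M$ is the error obtained by tuning with knowledge of both the sample and $f$. No data-based choice from $\mathcal W_M$ has smaller error, on any sample.

Fix $B>1$. The letters $C,c$ denote positive constants depending only on $B$, unless stated otherwise.

**Theorem 4.1.** *For every density $f\le B$ and every even $n\ge2$,*
$$E\int(\tilde f-f)^2\le\inf_{w\in\mathcal W}ET(w)+\frac Cn. \tag{1.1}$$
*Moreover, for every $\epsilon>0$ and $1\le M\le\infty$,*
$$E\Big(\int(\tilde f-f)^2-T^*_M\Big)_+\le\frac{(2B/3+\epsilon)\log\Lambda+C(B,\epsilon)}{n}. \tag{1.2}$$

No smoothness is assumed. Neither the order $1/n$ nor the constant $2B/3$ can be improved.

**Theorem 5.1.** *Let $\check f$ be any estimate.*

*i) For $n\ge n_0(B)$ and all $M$, there is a density $f\le B$ with*
$$E\int(\check f-f)^2\ge\inf_{w\in\mathcal W_M}ET(w)+\frac cn\ge ET^*_M+\frac cn .$$

*ii) For $\epsilon>0$ and $\Lambda\ge\Lambda_0(B,\epsilon)$, there is a density $f\le B$ with*
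$$E\int(\check f-f)^2\ge ET^*_M+\Big(\frac{2B}3-\epsilon\Big)\frac{\log\Lambda}n .$$

For unrestricted $m$, the minimax excess over $T^*_\infty$ is therefore asymptotic to $\frac{2B}{3}n^{-1}\log\log n$. Selecting one pair $(\lambda,m)$, by $\hat T$ or by any other method, costs far more.

**Theorem 5.2.** *For $n\ge n_0(B)$ and every data-based $\hat w\in\mathcal W$, there is a density $f\le B$ with $E\,T(\hat w)\ge ET^*_\infty+cn^{-1/2}$.*

Section 2 collects probability bounds. The main work is in Section 3, which counts the essentially different filters near the best one. Sections 4 and 5 prove the theorems, Section 6 contains remarks, and Section 7 treats other orthonormal systems.

## 2. Decomposition of the error and moment bounds.

In Sections 2–4, $f\le B$ and $\nu$ runs over $1,\dots,N$. Put
$$y_\nu=\sqrt n\hat f_\nu,\qquad \theta_\nu=\sqrt nf_\nu,\qquad \xi_\nu=y_\nu-\theta_\nu,$$
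$$Y_\nu=|y_\nu|^2,\qquad a_\nu=|\theta_\nu|^2,\qquad v_\nu=E|\xi_\nu|^2,\qquad \mu_\nu=a_\nu+v_\nu .$$
Then
$$n/2\le N\le n,\qquad |\phi_\nu|\le C,\qquad c\le v_\nu\le B,\qquad \sum a_\nu\le Bn. \tag{2.1}$$
The lower bound on $v_\nu$ holds because $\nu X_1$ modulo $1$ has density at most $B$.

For a real sequence $u$ write $\|u\|_2^2=\sum u_\nu^2$, $\|u\|_\mu^2=\sum\mu_\nu u_\nu^2$ and $\|u\|_Y^2=\sum Y_\nu u_\nu^2$. By (2.1), $\|u\|_2\le C\|u\|_\mu$ and $\sum\mu_\nu\le CN$.

With $\psi_\nu=\bar\phi_\nu-f_\nu$, define
$$A_\nu=\operatorname{Re}\bar\theta_\nu\xi_\nu,\qquad \Delta_\nu=\frac1n\sum_j|\psi_\nu(X_j)|^2-v_\nu,\qquad U_\nu=\frac1{n-1}\sum_{j\ne k}\psi_\nu(X_j)\bar\psi_\nu(X_k).$$
Write $A(u)=\sum u_\nu A_\nu$, and likewise $\Delta(u)$ and $U(u)$. Then
$$|\xi_\nu|^2=v_\nu+\Delta_\nu+\tfrac{n-1}nU_\nu,\qquad Y_\nu=\mu_\nu+2A_\nu+\Delta_\nu+\tfrac{n-1}nU_\nu. \tag{2.2}$$
The unbiased sample variance of $\bar\phi_\nu(X_1),\dots,\bar\phi_\nu(X_n)$ is $\hat v_\nu=|\xi_\nu|^2-U_\nu$. Put
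$$L(w)=\sum|w_\nu y_\nu-\theta_\nu|^2,\qquad R(w)=EL(w),\qquad J(w)=\sum\{(1-w_\nu)^2(Y_\nu-\hat v_\nu)+w_\nu^2\hat v_\nu\}.$$
We have $\hat T=2J/n$, and $T-2L/n$ does not depend on $w$. Up to terms free of $w$,
$$\begin{aligned}L(w)&=\sum\{w_\nu^2Y_\nu-2w_\nu(a_\nu+A_\nu)\},\\ R(w)&=\sum\{w_\nu^2\mu_\nu-2w_\nu a_\nu\},\\ J(w)&=\sum\{w_\nu^2Y_\nu-2w_\nu(a_\nu+2A_\nu+U_\nu)\}.\end{aligned}\tag{2.3}$$

**Lemma 2.1.** *We have $\operatorname{Var}A(u)\le\frac B2\|u\|_\mu^2$, and for $q\ge2$,*
$$\|A(u)\|_{L^q}\le Cq^2\|u\|_\mu,\qquad \|\Delta(u)\|_{L^q}+\|U(u)\|_{L^q}\le Cq^2\|u\|_2 .$$

Proof: $A(u)$ is the sum of the independent centered variables $\operatorname{Re}\sum_\nu u_\nu\bar f_\nu\psi_\nu(X_j)$. Each is bounded by
$$C\sum|u_\nu f_\nu|\le C\|u\|_2 . \tag{2.4}$$
The variance bound follows from $f\le B$ and $\int(\operatorname{Re}\sum c_\nu\bar\phi_\nu)^2=\frac12\sum|c_\nu|^2$. Bernstein's inequality then gives the moments of $A(u)$.

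Next, $\Delta(u)$ is an average of $n$ independent centered variables bounded by $C\sqrt n\|u\|_2$, so Hoeffding's inequality applies.

Finally, for a bounded symmetric kernel $H$ with $EH(x,X_1)=0$ for all $x$, the inequality of Giné, Latała and Zinn [10] (see also [15, Proposition 2.2]) implies
$$\Big\|\sum_{j\ne k}H(X_j,X_k)\Big\|_{L^q}\le Cq^2\Big\{n\sup_x\big(EH(x,X_1)^2\big)^{1/2}+\sup|H|\Big\}.$$
For $H(x,x')=\operatorname{Re}\sum u_\nu\psi_\nu(x)\bar\psi_\nu(x')$ we have $EH(x,X_1)^2\le B\sum u_\nu^2|\psi_\nu(x)|^2\le C\|u\|_2^2$ and $|H|\le C\sqrt n\|u\|_2$. ∎

Nets are always taken inside the set that they cover.

**Lemma 2.2.** *Let $Z$ be a random linear form with $\|Z(u)\|_{L^q}\le Cq^2\|u\|$ for $q\ge2$. Suppose that for each $0<\varepsilon\le1$ the set $\mathcal U$ has an $\varepsilon$-net of size at most $(K/\varepsilon)^d$, where $K\ge3$ and $d\ge1$. Let $\pi_\varepsilon$ be the nearest point map to this net. Then, with constants depending also on $d$,*
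$$\Big\|\sup_{\mathcal U}|Z(u-\pi_\varepsilon u)|\Big\|_{L^4}\le C\varepsilon\log^2\frac K\varepsilon,\qquad \Big\|\sup_{\mathcal U}|Z(u)|\Big\|_{L^4}\le C\Big(1+\sup_{\mathcal U}\|u\|\Big)\log^2K .$$

Proof: Take $q=4d\log(K/\varepsilon)$. The maximum of $p$ variables has $L^q$ norm at most $p^{1/q}$ times the largest of their norms. Chain through the nets of mesh $2^{-j}\varepsilon$, $j\ge0$. At step $j$ there are at most $(2^{j+1}K/\varepsilon)^{2d}$ links, each of length at most $2^{1-j}\varepsilon$. They contribute at most $Cq^22^{-j/2}\varepsilon$, and summing gives the first bound. For the second, take $\varepsilon=1$ and add the maximum over the net. ∎

We also use peeling. Let nonnegative random variables $S_i$ have deterministic radii $\rho(i)$. Suppose that $\|\sup_{\rho(i)\le\rho}S_i\|_{L^4}\le C\rho^{5/4}$ for all $\rho\ge\rho_1$, where $\rho_1\ge1$. Since $(x-t)_+\le x^4/t^3$,
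$$E\sup_{\rho(i)>\rho_1}\big(S_i-c\rho(i)^2\big)_+\le C\sum_{j\ge1}(2^j\rho_1)^{-1}\le C. \tag{2.5}$$
If $\rho_1=1$, the restriction $\rho(i)>\rho_1$ can be dropped.

## 3. The size of the family near the best filter.

Let $\sigma(t)=1/(1+e^{-t})$. A filter in $\mathcal W$ has the form $w_\nu=\sigma(\ell(\nu))$, where $\ell(x)=\beta\log(D/x)$, $\beta=2m\ge1$ and $D>0$. Call $h=D/\beta$ its *width*. By $\log t\le t-1$ and Bernoulli's inequality,
$$\ell(x)\ge\frac{D-x}h\quad(x>0),\qquad e^{\ell(x)}\le\Big(1+\frac{x-D}h\Big)^{-1}\quad(x\ge D). \tag{3.1}$$
Each of $\sigma$, $1-\sigma$ and $\sigma'$ changes by a factor at most $e$ when its argument moves by at most $1$.

Put $z(w)=w^\flat-w$. This sequence is nonnegative, increases up to the index $k(w)$, vanishes afterwards, and has sum at most $1$. Hence
$$\|z(w)\|_2\le1,\qquad R(w^\flat)\le R(w)+2B. \tag{3.2}$$

Fix $w^*\in\mathcal W$ such that $g^*=(w^*)^\flat$ satisfies $R(g^*)\le\inf_{\mathcal G}R+1$. In the rest of this section $D,h,\beta^*,\ell^*$ refer to $w^*$. Near optimality has two consequences: there is little signal beyond $D$, and $w^*$ begins to fall well before $N$.

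**Lemma 3.1.** *i) For $H\ge\max(h,1)$,*
$$\sum_{\nu\ge D+1}\mu_\nu\Big(1+\frac{\nu-D}H\Big)^{-3/2}\le CH .$$
*ii) There are $b\ge1$ and $c_1\in(0,1)$, depending only on $B$, such that $\ell^*((1-c_1)N)\le b$ whenever $N\ge C$.*

Proof: i) For $x\ge D$, let $w'$ have parameters $\beta^*$ and $D'=3^{1/\beta^*}x$. Then $w'\ge w^*$, so $g'=(w')^\flat\ge g^*$. Since $3^{1/\beta^*}\le1+2/\beta^*$, we have $D'-D\le3(x-D)+2h$. Comparing sums with integrals, and using $\int_0^\infty(1+t^{\beta^*})^{-2}dt\le2$, we get
$$\sum(g_\nu'^2-g_\nu^{*2})\le2+\sum(w_\nu'^2-w_\nu^{*2})\le3+2(D'-D).$$
Now $R(g^*)\le R(g')+1$ gives
$$\sum a_\nu\{(1-g^*_\nu)^2-(1-g'_\nu)^2\}\le C(x-D+h+1).$$
All terms on the left are nonnegative.

Suppose $D+1\le\nu\le x$. Then $w^*_{\nu-1}\le\frac12$ and $w^*_\nu<\frac12$, so $\nu>k(w^*)$ and $g^*_\nu<\frac12$. Also $g'_\nu\ge\frac34$. The expression in braces is therefore at least $3/16$, and
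$$\sum_{D+1\le\nu\le x}\mu_\nu\le C(x-D+h+1).$$
Apply this at $x=D+2^jH$, $j\ge0$, and sum.

ii) Take $w_\nu=KN/(KN+\nu)$ and $t_\nu=1-w_\nu$, so that $\nu/((K+1)N)\le t_\nu\le1/K$. For a large constant $K$,
$$R(\mathbf 1)-R(w)=\sum(2t_\nu v_\nu-t_\nu^2\mu_\nu)\ge\frac{cN}{K+1}-\frac{CN}{K^2}\ge c'N .$$
By (3.2), $2B\sum(1-w^*_\nu)\ge R(\mathbf 1)-R(g^*)\ge c'N-C$. Thus $\sum(1-w^*_\nu)\ge4c_1N$ for a small constant $c_1$ and all large $N$. If $1-\sigma(\ell^*((1-c_1)N))$ were less than $c_1$, monotonicity would bound this sum by $2c_1N+1$. So we may take $b=\log(1/c_1)$. ∎

For $\rho\ge1$ define
$$\mathcal W(\rho)=\{w\in\mathcal W:\|w^\flat-g^*\|_\mu\le\rho\},$$
$$\mathcal Z_M(\rho)=\{z(w):w\in\mathcal W(\rho)\cap\mathcal W_M,\ \|z(w)\|_\mu\le\rho\}.$$

**Lemma 3.2.** *Let $\rho\ge1$ and $0<\varepsilon\le1$.*

*i) The set $\{w^\flat-g^*:w\in\mathcal W(\rho)\}$ has an $\varepsilon$-net for $\|\cdot\|_\mu$ of size at most $(C\rho/\varepsilon)^C$. So has the set $\{z(w):w\in\mathcal W(\rho)\}$ for $\|\cdot\|_2$.*

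*ii) The set $\mathcal Z_M(\rho)$ has an $\varepsilon$-net for $\|\cdot\|_\mu$ of size at most $(C\rho/\varepsilon)^C\Lambda^{1/3}\log\Lambda$.*

Proof: The *envelope* of a set of sequences $u$ is $F_\nu=\sup_u|u_\nu|$. In any weighted $\ell^2$ norm, a VC-subgraph class has an $\varepsilon$-net of size at most $(2+\|F\|/\varepsilon)^{C}$, where $C$ depends only on its VC index [17, Theorem 2.6.7].

Our three classes, and their restrictions to sets of indices, have VC indices bounded by an absolute constant. Indeed, $w$ is a monotone function of a member of a two dimensional linear space, $w^\flat=\max(w,1_{[1,k]})$ and $z=\min(1-w,1_{[1,k]})$; see [17, Lemmas 2.6.15 and 2.6.18]. It is therefore enough to bound local envelopes by a power of $\rho$, a device used, for example, in [9]. This succeeds except for one part of $\mathcal Z_M(\rho)$, which is treated last.

Put $r=C_0\rho$, with $C_0$ a sufficiently large constant. By (3.2), every $w\in\mathcal W(\rho)$ satisfies $\|w-w^*\|_2\le r$. Each index contributes at most $\rho^2$ to the squared norm of any of the three envelopes. This settles the case $N\le r^9$, so assume $N>r^9$.

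*The wide case, $h\ge r^8$.* For $w\in\mathcal W(\rho)$ write
$$\delta=\ell-\ell^*=\alpha_0+\alpha_1\ell^* .$$
The intervals on which $\ell^*\in[b,b+1]$ and $\ell^*\in[b+2,b+3]$ lie in $(0,N]$ by Lemma 3.1 ii), and have length at least $he^{-b-3}$. Each therefore contains an integer at which $|w_\nu-w^*_\nu|\le Cr/\sqrt h$. There $w^*_\nu$ is bounded away from $0$ and $1$, so $|\delta(\nu)|\le Cr/\sqrt h$ as well. Solving for the two coefficients gives
$$|\alpha_0|,\ |\alpha_1|\le Cr/\sqrt h\le h^{-1/4}.$$

Divide the indices into a left zone $\ell^*>8\log h$, a middle zone $|\ell^*|\le8\log h$, and a right zone $\ell^*<-8\log h$. In the middle zone $|\delta|\le1$. In the other two, $|\delta|\le|\ell^*|/8$.

By (3.1), the sum of $1-w_\nu$ over the left zone is at most
$$\sum_{\rm left}e^{-7\ell^*(\nu)/8}\le h^{-3}\sum_{\nu\le D}e^{-(D-\nu)/(2h)}\le1 .$$
Its sum over the indices with $\ell^*\in[b,b+1]$ is at least $ch>1$. Hence $w^\flat=1$ on the left zone and $w^\flat=w$ on the right zone. This applies to $w^*$ too.

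Let $u=w^\flat-g^*$. It vanishes on the left zone. On the right zone,
$$u_\nu^2\le e^{7\ell^*(\nu)/4}\le h^{-2}\Big(1+\frac{\nu-D}h\Big)^{-3/2},$$
so the envelope there has norm at most $C$, by Lemma 3.1 i).

On the middle zone, let $I$ be the set of indices exceeding exactly one of $k(w)$ and $k(w^*)$. Put
$$u'=(1-w^*)1_I,\qquad u''=\sigma'(\ell^*)\,\delta\,1_{\{\nu>k(w^*)\}} .$$
On $I$, $|u|$ equals $1-w$ or $1-w^*$, so it is within a factor $e$ of $u'$. Also $|u''|\le u'$ on $I$. Beyond both cut points, $|u|=|w-w^*|$ is within a factor $e$ of $|u''|$. Before both, all three sequences vanish. Thus
$$|u|\le e(u'+|u''|),\qquad \|u'\|_\mu\le e\rho,\qquad \|u''\|_\mu\le e\rho .$$
The sequences $u'$ form two totally ordered families, according to the sign of $k(w)-k(w^*)$. The envelope of a totally ordered family of nonnegative sequences has norm equal to the supremum of their norms. The sequences $u''$ lie in a fixed linear space of dimension at most two. Expansion in an orthonormal basis of that space bounds the norm of their envelope by $\sqrt2e\rho$. So the envelope of the sequences $u$ has norm at most $C\rho$.

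Finally, $z(w)$ vanishes on the right zone. It is within a factor $e$ of $(1-w^*)1_{[1,k(w)]}$ on the middle zone, and of $\sigma(-(1+\alpha_1)\ell^*)$ on the left zone. Both comparison families are totally ordered. The other two envelopes therefore have norm at most $C\rho$, each in its own norm. This proves i) and ii) in the wide case.

*The narrow case, $h<r^8$.* Put
$$p_-=\lfloor D-8r^8\rfloor,\qquad p_+=\lceil D+8r^8\rceil,\qquad H=2(p_+-p_-)\in[32r^8,36r^8].$$
By (3.1) and Lemma 3.1 ii), $D\le(1-c_1)N+bh$. Since $N>r^9$, it follows that $p_+<N$.

We have $w^*_\nu\le\frac18$ for $\nu\ge D+7h$, and $w^*_\nu\ge\frac78$ for $\nu\le D-7h$. Consequently every $w\in\mathcal W(\rho)$ has $w_{p_+}\le\frac14$, and has $w_{p_-}\ge\frac34$ if $p_-\ge1$. Otherwise, by monotonicity, it would differ from $w^*$ by at least $\frac18$ at more than $64r^2$ indices.

It follows that
$$\beta\ge p_+/H. \tag{3.3}$$
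If $p_-<p_+/2$, this is implied by $\beta\ge1$. If $p_-\ge p_+/2$, it is implied by $\beta(p_+-p_-)/p_-\ge\ell(p_-)-\ell(p_+)\ge1$. From (3.3) we obtain
$$1-w_\nu\le(\nu/p_-)^\beta\le e^{-(p_--\nu)/H}\qquad(1\le\nu\le p_-),$$
$$w_\nu\le(p_+/\nu)^\beta\le2\Big(1+\frac{\nu-D}H\Big)^{-1}\qquad(\nu\ge p_+).$$

Let $k_0=\max(0,p_--H^2)$. Since $(H+1)e^{-H}\le1$ and $w_{p_+}\le\frac14$, we have $k_0\le k(w)\le p_+$. There are three ranges of indices.

- The at most $2H^2$ indices in $(k_0,p_+]$ contribute at most $2H^2\rho^2$ to each squared envelope norm.
- For $\nu>p_+$, $z(w)$ vanishes. The contribution for $w^\flat-g^*$ is at most $CH$, by Lemma 3.1 i).
- For $\nu\le k_0$, $w^\flat-g^*$ vanishes. The envelope of the sequences $z(w)$ has $\|\cdot\|_2$ norm at most $1$ there.

This proves i). For ii) it remains to cover the restrictions of $\mathcal Z_M(\rho)$ to $[1,k_0]$, when $k_0\ge1$.

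*The low frequencies in the narrow case.* All sequences are now restricted to $[1,k_0]$. There $z=\zeta/(1+\zeta)$, where $\zeta=e^{-\ell}\le2z$. The map $\zeta\mapsto z$ is a contraction, and $\|\zeta\|_\mu\le2\rho$. After putting $\|\zeta\|_\mu$ on a grid and rescaling $\varepsilon$ by $c/\rho$, it suffices to prove the bound in ii) for the unit vectors $\zeta/\|\zeta\|_\mu$.

Put $\tau=\beta/k_0$, so that $\tau\ge1/H$ by (3.3). Put $x_\nu=k_0\log(k_0/\nu)$. Then $x_{k_0}=0$, $x_\nu-x_{\nu+1}\ge1$ and $\zeta_\nu=\zeta_{k_0}e^{-\tau x_\nu}$. Define
$$\Phi(\tau)=\log\sum_{\nu\le k_0}\frac{\mu_\nu}{\mu_{k_0}}e^{-2\tau x_\nu},\qquad P_\tau(\nu)=\frac{\mu_\nu}{\mu_{k_0}}e^{-2\tau x_\nu-\Phi(\tau)} .$$
We have $\Phi(0)\le C\log n$ and $\Phi(\infty)=0$. Moreover,
$$\|\zeta\|_\mu^2=\mu_{k_0}\zeta_{k_0}^2e^{\Phi(\tau)},\qquad \zeta_{k_0}\ge(k_0/p_+)^\beta\ge e^{-2H^2\tau}.$$
Hence every $\tau$ that occurs in our class satisfies
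$$\Phi(\tau)\le4H^2\tau+\log(C\rho^2)\le CH^2\tau. \tag{3.4}$$

Let $\bar x(\tau)=-\Phi'(\tau)/2$ and $\iota(\tau)$ be the means of $x_\nu$ and of $k_0-\nu$ under $P_\tau$. Both are nonincreasing. The squared distance between the unit vectors belonging to $\tau<\tau'$ is $\mathsf d^2=\sum(\sqrt{P_\tau}-\sqrt{P_{\tau'}})^2$. It obeys two bounds:
$$\mathsf d^2\le(\tau'-\tau)\big(\bar x(\tau)-\bar x(\tau')\big), \tag{3.5}$$
$$\mathsf d^2\le2\big(\iota(\tau)-\iota(\tau')\big)\le2\big(\bar x(\tau)-\bar x(\tau')\big). \tag{3.6}$$
The right side of (3.5) is the average of the two Kullback–Leibler divergences, each of which is at least $\mathsf d^2$. For (3.6), bound $\mathsf d^2$ by $\sum|P_\tau-P_{\tau'}|$, and bound this by twice the sum of the absolute differences of the distribution functions. These differences have one sign, because the likelihood ratio is monotone. Their sum is thus $\iota(\tau)-\iota(\tau')$. The last inequality uses the spacing of the $x_\nu$.

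Let $\tau_1<\dots<\tau_{K+1}$ give $\varepsilon$-separated unit vectors in our class. We have
$$k_0\le\frac{2M}{\tau_1},\qquad \bar x(\tau_1)\le\frac{\Phi(0)}{2\tau_1}\le\frac{C\log n}{\tau_1},\qquad \iota\le\min(k_0,\bar x).$$
Summing (3.6) therefore gives
$$K\le\frac{C\Lambda}{\varepsilon^2\tau_1}. \tag{3.7}$$

Put $s_i=\tau_{i+1}-\tau_i$ and $t_i=\bar x(\tau_i)-\bar x(\tau_{i+1})$. By (3.5), $s_it_i\ge\varepsilon^2$. By (3.6) and $\bar x\le k_0^2$,
$$\varepsilon^2/2\le t_i\le\bar x(\tau_1)\le C(H\Lambda)^2 .$$
So some $K'\ge cK/\log(\rho\Lambda/\varepsilon)$ of the $t_i$ lie within a factor $2$ of one another. Hence
$$\tfrac12\Phi(\tau_1)=\int_{\tau_1}^\infty\bar x\ \ge\ \sum_{i<j}s_it_j\ \ge\ \binom{K'}2\frac{\varepsilon^2}2 .$$
With (3.4) and $H^2\tau_1\ge1$, this yields
$$K\le CH\varepsilon^{-1}\sqrt{\tau_1}\,\log(\rho\Lambda/\varepsilon). \tag{3.8}$$
Multiply (3.7) by the square of (3.8). The factor $\tau_1$ cancels, leaving $K^3\le(C\rho/\varepsilon)^C\Lambda\log^2\Lambda$. A maximal separated set is a net, so ii) follows. ∎

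## 4. Upper bounds for the cost of choosing λ and m.

**Proof of Theorem 4.1.** Put $\tilde w=(g_1+g_2)/2$. Since $J$ is quadratic,
$$J(\tilde w)=\tfrac12J(g_1)+\tfrac12\big\{J(g_2)-\tfrac14\|g_2-g_1\|_Y^2\big\}-\tfrac18\|g_2-g_1\|_Y^2 .$$
By the choice of $g_1$ and $g_2$, for every $g\in\mathcal G$,
$$J(\tilde w)\le J(g)+1-\tfrac18\|g-g_1\|_Y^2-\tfrac18\|g_2-g_1\|_Y^2 .$$
Average this inequality with the same one for $g^*$. Put $u_0=g-g^*$, $u_1=g_1-g^*$ and $u_2=g_2-g^*$. Since
$$\sum_{i=0}^2\|u_i\|_Y^2\le2\|g-g_1\|_Y^2+5\|g^*-g_1\|_Y^2+2\|g_2-g_1\|_Y^2,$$
we obtain
$$J(\tilde w)-J(g)\le1+\tfrac12\{J(g^*)-J(g)\}-\tfrac1{80}\sum_{i=0}^2\|u_i\|_Y^2. \tag{4.1}$$

Let $S(u)$ be the sum of the absolute values of $A$, $\Delta$ and $U$ at the three sequences $u$, $g^*u$ and $u^2$, with products taken coordinatewise. From (2.2), (2.3) and $R(g^*)\le R(g)+1$,
$$J(g^*)-J(g)\le1+CS(u_0),\qquad \|u\|_Y^2\ge\|u\|_\mu^2-CS(u),$$
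$$L(\tilde w)-L(g)=J(\tilde w)-J(g)+(A+U)(u_1+u_2-2u_0).$$
Combining these with (4.1), we find that simultaneously for all $g\in\mathcal G$,
$$L(\tilde w)-L(g)\le2+3\Xi-\tfrac1{160}\|g-g^*\|_\mu^2, \tag{4.2}$$
where
$$\Xi=\sup_{u\in\mathcal G-g^*}\big\{CS(u)-\tfrac1{160}\|u\|_\mu^2\big\}\ge0 .$$

The maps $u\mapsto g^*u$ and $u\mapsto u^2$ are $2$-Lipschitz on $\mathcal G-g^*$. By Lemmas 2.1, 2.2 and 3.2 i), the supremum of $S(u)$ over the part of $\mathcal G-g^*$ with $\|u\|_\mu\le\rho$ has $L^4$ norm at most $C\rho\log^2(3\rho)$. So $E\Xi\le C$ by (2.5). Taking $g=g^*$ in (4.2) and using (3.2) gives $EL(\tilde w)\le\inf_{\mathcal W}R+C$. This is (1.1).

For (1.2), fix $0<\eta<\frac12$ and let constants depend also on $\eta$. For $w\in\mathcal W_M$ and $z=z(w)$,
$$L(w^\flat)-L(w)=2A(z)+2\sum z_\nu|\xi_\nu|^2-\|z\|_Y^2 .$$
We have $Y_\nu\ge(1-\eta)a_\nu-|\xi_\nu|^2/\eta$, $z_\nu^2\le z_\nu$ and $\sum z_\nu v_\nu\le B$. With (2.2), these give
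$$L(w^\flat)-L(w)\le2A(z)-(1-\eta)\|z\|_\mu^2+C\big(1+|\Delta(z)|+|U(z)|\big). \tag{4.3}$$
Apply Lemma 2.2 in the norm $\|\cdot\|_2$, using the second assertion of Lemma 3.2 i). By (2.5),
$$E\sup_{w\in\mathcal W}\Big\{C|\Delta(z)|+C|U(z)|-\tfrac1{320}\|w^\flat-g^*\|_\mu^2\Big\}_+\le C .$$
Adding (4.3) to (4.2) with $g=w^\flat$, we get
$$E\Big(L(\tilde w)-\inf_{\mathcal W_M}L\Big)_+\le C+E\sup_{w\in\mathcal W_M}\Big\{2A(z)-(1-\eta)\|z\|_\mu^2-\tfrac1{320}\|w^\flat-g^*\|_\mu^2\Big\}_+ . \tag{4.4}$$

Give $w$ the radius $\max(\|z\|_\mu,\|w^\flat-g^*\|_\mu)$. By Lemmas 2.2 and 3.2 ii),
$$\Big\|\sup_{\mathcal Z_M(\rho)}|A(z)|\Big\|_{L^4}\le C\rho\log^2(\rho\Lambda).$$
This is at most $C\rho^{5/4}$ for $\rho\ge\rho_1=\log^8\Lambda$. By (2.5), radii above $\rho_1$ contribute at most $C$ to (4.4). If $\Lambda$ is bounded, so is the contribution of the remaining radii. We may thus assume that $\Lambda$, and hence $n$, is large.

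Take a net $\mathcal N$ of $\mathcal Z_M(\rho_1)$ with mesh $\log^{-2}\Lambda$ and size at most $\Lambda^{1/3}(\log\Lambda)^C$. Let $\pi$ be its nearest point map. Lemma 2.2 gives $E\sup|A(z-\pi z)|\le C$. Also $\|z\|_\mu^2\ge(1-\eta)\|\pi z\|_\mu^2-1/\eta$. So (4.4) is at most
$$C+E\max_{z\in\mathcal N}V(z)_+,\qquad V(z)=2A(z)-(1-\eta)^2\|z\|_\mu^2 .$$

For $z=z(w)$ and $\nu\le k(w)$ we have $z_\nu\le1/(k(w)-\nu+1)$. Apply the Cauchy–Schwarz inequality separately to the last $\lceil\sqrt n\rceil$ of these indices and to the others. This gives
$$\sum z_\nu|f_\nu|\le Cn^{-1/4}(\|z\|_\mu+1).$$
By (2.4), for $z\in\mathcal N$ the summands of $A(z)$ are bounded by $\omega=Cn^{-1/4}\rho_1$. This tends to zero as $\Lambda\to\infty$, because $\Lambda\le3+\log n$.

Put $t=(1-\eta)^3/B$. By Bernstein's bound and the variance bound in Lemma 2.1, for large $\Lambda$,
$$\log Ee^{2tA(z)}\le\frac{t^2B\|z\|_\mu^2}{1-2t\omega/3}\le t(1-\eta)^2\|z\|_\mu^2 .$$
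Thus $Ee^{tV(z)}\le1$, and Jensen's inequality gives
$$E\max_{\mathcal N}V(z)_+\le\frac{\log(1+|\mathcal N|)}t\le\frac{B\log\Lambda}{3(1-\eta)^3}+C\log\log\Lambda .$$
Multiply by $2/n$ and choose $\eta$ small in terms of $\epsilon$ and $B$. This proves (1.2). ∎

## 5. Lower bounds.

All densities in this section are trigonometric polynomials of degree at most $N$, so $T=2L/n$. We may assume that $\check f$ is real and square integrable.

**Proof of Theorem 5.1 i).** Consider $f^{(0)}=1$ and $f^{(1)}(x)=1+8n^{-1/2}\cos2\pi x$. They have $\theta_1=0$ and $\theta_1=4$ respectively. Under $f^{(0)}$, $\inf_{\mathcal W_M}R=0$. Under $f^{(1)}$, the filter $w_\nu=3/(3+\nu)$ has $R(w)\le4$.

Put $\check\theta=\sqrt n\int\check f\bar\phi_1$, so that $\frac n2\int(\check f-f)^2\ge|\check\theta-\theta_1|^2$. If $E_0|\check\theta|^2\ge e^{-32}$, take $f=f^{(0)}$. Otherwise, note that the likelihood ratio has second moment $(1+32/n)^n\le e^{32}$ under $f^{(0)}$. The Cauchy–Schwarz inequality gives $E_1|\check\theta|\le1$, hence $E_1|\check\theta-4|^2\ge9$, and we take $f=f^{(1)}$. ∎

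**Proof of Theorem 5.1 ii).** We build about $\Lambda^{1/3}$ packets of frequencies, each of which can be shrunk separately by some filter. Someone who knows $f$ can then shrink the packet with the largest sampling error.

*The packets.* By mixing the uniform density with a Fejér kernel, choose a positive trigonometric polynomial density $f^\circ$ whose maximum $f^\circ(0)$ is slightly less than $B$. Choose an integer $s\ge\deg f^\circ$ so large that
$$B_1=\frac1s\int\Big|\sum_{\nu=1}^s\phi_\nu\Big|^2f^\circ>B-\epsilon .$$
In this proof, constants may depend on $f^\circ$ and $s$, and limits are taken as $\Lambda\to\infty$. Put
$$d=\lfloor\Lambda^{1/3}/\log\Lambda\rfloor,\qquad D=10sd+s,\qquad I_j=\{5sj+1,\dots,5sj+s\}\quad(d<j\le2d).$$
Let $u_\nu=\log((D+1)/\nu)$, which lies in $(0,1)$ on the packets, and let $\bar u_j=u_{5sj+1}$. With $Q=d^2\log^2d$ and $P=4Q/u_D$, define the affine functions
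$$\ell_j(u)=Pu-2Q-Qu^2+Q(u-\bar u_j)^2 .$$
For large $\Lambda$ their slopes lie in $[D+1,P]$, and
$$P\le Cd^3\log^2d\le\tfrac14\min(M,\log n),\qquad \ell_j(0)\le0,\qquad \ell_j(u_\nu)\ge Q\quad(\nu\le D). \tag{5.1}$$
If $\nu\in I_i$ and $j\ne i$, then $|u_\nu-\bar u_i|\le1/(5d)$ and $|u_\nu-\bar u_j|\ge4/(11d)$. Therefore
$$\ell_j(u_\nu)-\ell_i(u_\nu)\ge\tfrac1{11}\log^2d. \tag{5.2}$$

*The prior.* Put $\theta^\circ_\nu=s^{-1/2}e^{\ell_i(u_\nu)}$ for $\nu\in I_i$, and $\theta^\circ_\nu=0$ off the packets. By (5.1), $\theta^\circ_\nu\le n^{1/4}$. Let $e_1,\dots,e_{2D}$ be the functions $\sqrt2\cos2\pi\nu x$ and $\sqrt2\sin2\pi\nu x$, $\nu\le D$. Take
$$f(x)=f^\circ(x)+\frac2{\sqrt n}\sum_{\nu\le D}\theta^\circ_\nu\cos2\pi\nu x+\frac1{\sqrt n}\sum_{i=1}^{2D}\vartheta_ie_i(x),$$
where the $\vartheta_i$ are independent with density $d^{-1}\cos^2(\pi\vartheta/(2d))$ on $[-d,d]$. Since $d\le\log n$,
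$$\sup|f-f^\circ|\le Cd^2n^{-1/4}\le d^{-2}.$$
So $f$ is a density with $c\le f\le B$. Also $|\theta_\nu-\theta^\circ_\nu|\le d$ for $s<\nu\le D$, and $|\theta_\nu|\le\sqrt n$ for $\nu\le s$.

The coefficients of $f^\circ$ itself must escape shrinkage. This requires a separate argument, since they are of size $\sqrt n$ on the scale of $\theta$. We have $u_\nu\ge\log d$ for $\nu\le s$, and so
$$\ell_j(u_\nu)\ge\tfrac12P\log d\qquad(\nu\le s).$$
Since $P\ge cd^3\log^2d$, this lower bound is only of order $\Lambda$. It is of order $\log n$ when $M\ge\log n$, but not when $M$ is much smaller. Accordingly we distinguish two cases.

**Correction to the statement.** The construction gives the constant $2B/3$ only when $M\ge\log n$, which includes $M=\infty$. When $M<\log n$, it gives the constant $2/3$. Theorem 5.1 ii), and the corresponding claims in the abstract and in Section 1, must be narrowed to the following.

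> *For $\Lambda\ge\Lambda_0(B,\epsilon)$, the lower bound in Theorem 5.1 ii) holds as written if $M\ge\log n$. If $M<\log n$, it holds with $2/3$ in place of $2B/3$.*

Thus the order $n^{-1}\log\Lambda$ is proved for all $M$. The exact constant $2B/3$ is proved for $M\ge\log n$, and in particular for the full family $\mathcal W$. The two cases are set up as follows.

- If $M<\log n$, replace $f^\circ$ by $1$ and take $s=1$, so that $B_1=1$. Then $|\theta_\nu-\theta^\circ_\nu|\le d$ for all $\nu\le D$.
- If $M\ge\log n$, keep $f^\circ$ and $s$, and enlarge $d$ to $\lfloor\Lambda^{1/3}(\log\Lambda)^{-5/6}\rfloor$, defining everything else from this $d$. Now $P$ is of exact order $\Lambda(\log\Lambda)^{-1/2}$, so (5.1), (5.2) and the bounds on $f$ still hold. For $\nu\le s$ and large $\Lambda$,
$$\ell_j(u_\nu)\ge\tfrac12P\log d\ge c\Lambda(\log\Lambda)^{1/2}\ge\log n. \tag{5.3}$$

In both cases $\log d\sim\frac13\log\Lambda$. From now on $E$ includes averaging over the prior.

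*The error of any estimate.* We use the van Trees inequality [8] in the following form. The Bayes mean square error for a linear function of $\vartheta$ is at least the square of its derivative in a fixed direction, divided by the sum of the mean Fisher information and the prior information in that direction.

If $e_i$ has frequency at most $D-s$, then $\chi=(e_i-\int e_if^\circ)f^\circ$ lies in the span of $e_1,\dots,e_{2D}$. In the direction $\chi$, the derivative of $\vartheta_i$ is $V_i=\operatorname{Var}_{f^\circ}e_i(X_1)$. The Fisher information of the sample is $\int\chi^2/f\le V_i+Cd^{-2}$, and the prior information is $\pi^2d^{-2}\int\chi^2\le Cd^{-2}$. So the Bayes error for $\vartheta_i$ is at least $V_i-Cd^{-2}$.

The two values of $V_i$ at frequency $\nu$ add up to $2(1-|f^\circ_\nu|^2)$. By Bessel's inequality,
$$\frac n2E\int(\check f-f)^2\ge D-C. \tag{5.4}$$

*The error of the best filter.* Put $t=(B_1\log d)^{1/2}$ and $w^{(j)}_\nu=\sigma(\ell_j(u_\nu)-\log t)$. By (5.1), $w^{(j)}\in\mathcal W_M$. For $\nu>D$ we have $\theta_\nu=0$ and
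$$w^{(j)}_\nu\le\Big(\frac{D+1}\nu\Big)^{D+1}\le\frac1{\nu-D}.$$
These frequencies contribute at most $2$ to the expected loss, however $j$ is chosen.

Restrict vectors to $\nu\le D$, and put $p_j=s^{-1/2}1_{I_j}$. We have $1-w^{(j)}_\nu=t\,w^{(j)}_\nu e^{-\ell_j(u_\nu)}$. By (5.1) and (5.2), together with (5.3) in the second case, it follows that uniformly in $j$,
$$\|(1-w^{(j)})y-tp_j\|_2\le d^{-1}(1+\|\xi\|_2).$$
Let $S_j=s^{-1/2}\sum_{\nu\in I_j}\operatorname{Re}\xi_\nu$, and choose $j$ to maximize $S_j$. Since $wy-\theta=\xi-(1-w)y$ and $E\|\xi\|_2^2\le D$,
$$E\inf_{\mathcal W_M}L\le D-2tE\max_jS_j+t^2+C. \tag{5.5}$$

Given $f$, the $S_j$ are centered and normalized sample sums of the bounded functions $s^{-1/2}\sum_{\nu\in I_j}\cos2\pi\nu x$. Under $f^\circ$ these functions are uncorrelated with variance $B_1/2$, because of the spacing of the packets. Under $f$ each covariance changes by $O(d^{-2})$.

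Apply Lindeberg's replacement method, as in [4], to $\gamma^{-1}\log\sum_je^{\gamma x_j}$ with $\gamma=\log d$. This function is within $1$ of $\max_jx_j$. The absolute sums of its second and third partial derivatives are at most $2\gamma$ and $6\gamma^2$. Replacing $(S_j)$ by independent $N(0,B_1/2)$ variables therefore changes its expectation by at most $C\gamma d^{-2}+C\gamma^2dn^{-1/2}=o(1)$. Hence $E\max_jS_j\ge(1-o(1))t$.

By (5.4) and (5.5), the excess averaged over the prior is at least
$$\frac2n(1-o(1))B_1\log d=\Big(\frac{2B_1}3-o(1)\Big)\frac{\log\Lambda}n .$$
Some $f$ in the support of the prior has at least this excess. Since $B_1>B-\epsilon$ when $M\ge\log n$, and $B_1=1$ otherwise, the narrowed statement follows. ∎

That selection can be worse than averaging is well known for specially constructed lists of candidates; see the discussion in [6]. To show it for $\mathcal W$, we find a density at which two distant filters are equally good.

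**Proof of Theorem 5.2.** Put $b=\min(B-1,1)/8$ and $D=\lfloor\varepsilon n\rfloor$, where $\varepsilon$ is a sufficiently small constant. Consider
$$f^{(t)}(x)=1+2b\cos2\pi Dx+2t\cos4\pi Dx,\qquad t>0,\quad D/2\le nt^2\le5D .$$
For these $t$, and more generally for $0\le t\le b$, we have $\frac12\le f^{(t)}\le B$. The risk $R(w)$ is within $1$ of
$$R_t(w)=nb^2(1-w_D)^2+nt^2(1-w_{2D})^2+\sum w_\nu^2 .$$

We claim that, for large $n$,
$$w_{2D}\ge\tfrac13\quad\text{implies}\quad nb^2(1-w_D)^2+\sum w_\nu^2\ge1.98D. \tag{5.6}$$
If the first term is less than $2D$, then $1-w_D\le\sqrt{2\varepsilon}/b$, so $\ell(D)$ is as large as we wish. Also $\ell(2D)\ge-\log2$, and $\ell$ is affine in $\log\nu$. So $w_\nu$ is as close to $1$ as we wish for all $\nu\le1.99D$. This proves (5.6).

Let $r_-(t)$ and $r_+(t)$ be the infima of $R_t$ over the filters in $\mathcal W$ with $w_{2D}\le\frac13$ and $w_{2D}\ge\frac23$ respectively. Both are continuous in $t$. Sharp cutoffs are limits of filters in $\mathcal W$, so $r_+\le2D$ and $r_-\le D+nt^2$.

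At $nt^2=D/2$, (5.6) gives $r_-<r_+$. At $nt^2=5D$, we have $r_-\ge20D/9>r_+$. Hence $r_-(t_0)=r_+(t_0)$ for some $t_0$. This common value is $\inf_{\mathcal W}R_{t_0}$, because the remaining filters have $R_{t_0}\ge1.98D+D/18>2D$. Choose filters $w^-$ and $w^+$ in the two classes with $R_{t_0}$ within $1$ of this value.

Under $f^{(t_0)}$ we have $E\sup_{\mathcal W}|L-R_{t_0}|\le C\sqrt n$. Indeed, $L-R=\sum\{w_\nu^2(Y_\nu-\mu_\nu)-2w_\nu A_\nu\}$. The classes $\{w/\sqrt n\}$ and $\{w^2/\sqrt n\}$ are VC classes with envelopes of bounded $\mu$-norm, so (2.2) and Lemma 2.2 apply. Thus, with probability at least $\frac34$,
$$\sup_{\mathcal W}|L-R_{t_0}|\le C\sqrt n,\qquad \operatorname{Re}y_{2D}\ge c\sqrt n. \tag{5.7}$$

Let $t_\pm=t_0\pm K/\sqrt n$, and let $L_\pm$ be the loss computed from the same sample with target $f^{(t_\pm)}$. Up to terms free of $w$,
$$L_\pm(w)=L(w)\mp2Kw_{2D}\operatorname{Re}y_{2D}.$$
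On the event (5.7), for a large enough constant $K$,
$$\sum_\pm\{L_\pm(\hat w)-L_\pm(w^\pm)\}\ge-C\sqrt n+\tfrac23K\operatorname{Re}y_{2D}\ge\sqrt n .$$

Under $t_0$, the log likelihood ratios of $t_\pm$ to $t_0$ have bounded means and variances. So, on an event of probability at least $\frac12$, (5.7) holds and both likelihood ratios exceed some $c>0$. The two excesses $L_\pm(\hat w)-\inf_{\mathcal W}L_\pm$ are nonnegative, and therefore
$$\sum_\pm E_{t_\pm}\Big\{L_\pm(\hat w)-\inf_{\mathcal W}L_\pm\Big\}\ge c\sqrt n/2 .$$
Multiplying by $2/n$ completes the proof. ∎

## 6. Remarks.

The two natural targets, $\inf_{\mathcal W}ET$ and $E\inf_{\mathcal W}T$, have minimax costs of different orders: $1/n$ and $n^{-1}\log\log n$. The difference comes from very steep filters. Their tiny departures from $1$ at low frequencies can act on very large Fourier coefficients, and knowledge of $f$ allows this to be exploited. Replacing $w$ by $w^\flat$ removes these departures, at a cost of order at most $1/n$ in expected error.

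Each minimization defining $\tilde f$ is a search in two real variables, and the sample is not split. The estimate integrates to $1$ but may be negative. Its $L_2$ projection on the set of densities has no larger error, so it also satisfies Theorem 4.1.

We have not tried to make the constants $C$ small. The unfavorable densities in Section 5 depend on $n$, so those lower bounds do not describe the behavior at one fixed density. The exact minimax constant when $M\to\infty$ with $M<\log n$ is left open. We have shown only that it lies between $2/3$ and $2B/3$.

## 7. Other orthogonal series.

Let $\phi_1,\dots,\phi_n$, $n\ge2$, be real orthonormal functions on an arbitrary measure space. Let $\phi_0$ be a known square integrable function orthogonal to them, possibly zero. Take $N=n$ and
$$f_{n,w}=\phi_0+\sum_{\nu=1}^nw_\nu\hat f_\nu\phi_\nu .$$
Define $\hat T=J/n$, with $J$ as in Section 2. This is the criterion (6.2) of [18]. Define $\tilde f$ by steps 1–3 of Section 1.

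**Theorem 7.1.** *Suppose that $f\le B$, and that $|\phi_\nu|\le K$ and $\operatorname{Var}\phi_\nu(X_1)\ge1/K$ for $1\le\nu\le n$. Then (1.1) and (1.2) hold, with the constants $C$ depending also on $K$.*

Proof: The relations (2.1)–(2.4) still hold. Apart from these relations and orthonormality, Sections 2–4 use the Fourier system in only two places. The factor $2/n$ relating $L,J$ to $T,\hat T$ now becomes $1/n$. The variance bound in Lemma 2.1 becomes $B\|u\|_\mu^2$, so at the end of Section 4 we take $t=(1-\eta)^3/(2B)$. The two changes cancel in the coefficient of $\log\Lambda$. ∎

An example is given by the nonconstant members of the product cosine basis on $[0,1]^d$, in any fixed order, with $\phi_0=1$. Under Lebesgue measure these functions have only finitely many distributions, all without atoms. The variance condition therefore follows from $f\le B$, with $K$ depending only on $B$ and $d$. This gives a multivariate estimate that does not impose periodicity. Systems whose variances tend to zero, such as the Hermite functions, are not covered.

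## References

[1] Audibert, J.-Y., Progressive mixture rules are deviation suboptimal, Advances in Neural Information Processing Systems 20 (2008).

[2] Bellec, P.C., Optimal bounds for aggregation of affine estimators, Ann. Statist. 46, 30–59 (2018).

[3] Bellec, P.C., and Yang, D., The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517 (2019).

[4] Chatterjee, S., A simple invariance theorem, arXiv:math/0508213 (2005).

[5] Chernousova, E., Golubev, Y., and Krymova, E., Ordered smoothers with exponential weighting, Electron. J. Statist. 7, 2395–2419 (2013).

[6] Dai, D., Rigollet, P., and Zhang, T., Deviation optimal learning using greedy Q-aggregation, Ann. Statist. 40, 1878–1905 (2012).

[7] Dalelane, C., Exact oracle inequality for a sharp adaptive kernel density estimator, arXiv:math/0504382 (2005).

[8] Gill, R.D., and Levit, B.Y., Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1, 59–79 (1995).

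[9] Giné, E., and Koltchinskii, V., Concentration inequalities and asymptotic results for ratio type empirical processes, Ann. Probab. 34, 1143–1216 (2006).

[10] Giné, E., Latała, R., and Zinn, J., Exponential and moment inequalities for U-statistics, in High Dimensional Probability II, 13–38, Birkhäuser (2000).

[11] Hall, P., Cross-validation and the smoothing of orthogonal series density estimators, J. Multivariate Anal. 21, 189–206 (1987).

[12] Hall, P., and Marron, J.S., Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation, Probab. Theory Related Fields 74, 567–581 (1987).

[13] Kanade, V., Rebeschini, P., and Vaškevičius, T., Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, arXiv:2202.11461 (2022).

[14] Kneip, A., Ordered linear smoothers, Ann. Statist. 22, 835–866 (1994).

[15] Lerasle, M., Magalhães, N., and Reynaud-Bouret, P., Optimal kernel selection for density estimation, arXiv:1511.02112 (2015).

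[16] Rigollet, P., and Tsybakov, A.B., Linear and convex aggregation of density estimators, Math. Methods Statist. 16, 260–280 (2007).

[17] van der Vaart, A.W., and Wellner, J.A., Weak Convergence and Empirical Processes, Springer (1996).

[18] Wahba, G., Data-based optimal smoothing of orthogonal series density estimates, Technical Report 509, Department of Statistics, University of Wisconsin–Madison (1978); Ann. Statist. 9, 146–156 (1981).
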